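\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\Trans}{^{\intercal}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\e}{\vec{e}}
\newcommand{\x}{\vec{x}}
\newcommand{\xh}{\hat{\vec{x}}}
\newcommand{\m}{\vec{m}}
\newcommand{\K}{\vec{K}}
\newcommand{\eps}{\vec{\varepsilon}}

\title{A covariance identity for the order of probabilistic ODE filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schober, S\"arkk\"a and Hennig showed that the Kalman filter for an
ordinary differential equation (ODE), with a twice integrated Wiener
process prior, is in its steady state a Nordsieck method of order three.
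They solve for the steady state and insert the resulting weights into an
order criterion of Skeel. We give a short proof that needs neither the
weights nor the criterion. The last column of the filter covariance obeys
the same recursion as the leading term of the numerical error, so the
steady state equation already contains the order condition. With a
standard stability estimate, the same argument gives global order $q+1$
for the $q$-times integrated Wiener process, for every $q$ and without a
steady state.
\end{abstract}

\noindent\textbf{Keywords}\quad Initial value problems $\cdot$ Nordsieck
methods $\cdot$ Kalman filtering $\cdot$ order of convergence $\cdot$
probabilistic numerics

\section{Introduction}

The weights of a classical ODE solver are chosen to cancel terms in a
Taylor expansion. The weights of a filtering solver come from Gaussian
conditioning, with no order condition imposed (see \cite{hok} for an
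introduction). Nevertheless, Schober, S\"arkk\"a and Hennig
\cite[Theorem~1]{ssh} proved that for the twice integrated Wiener process
IWP(2), a fixed step size and a filter in its steady state, the posterior
mean is a Nordsieck method \cite{nordsieck} of order three. This is one
order more than its quadratic predictor suggests.

Their proof, the only one we know of, performs a Kalman step symbolically,
finds the limits of two covariance entries, computes the limiting gain,
and checks it against a theorem of Skeel \cite[Theorem~4.2]{skeel79}.
Later analyses cover more models but do not recover the extra order.
Kersting, Sullivan and Hennig \cite{ksh} bound the local error of the
IWP($q$) filter by $\Ord(h^{q+1})$ and, for $q=1$, its global error by
$\Ord(h)$. Tronarp, S\"arkk\"a and Hennig \cite{tsh} obtain global order
$q$ for a different estimator, the maximum a posteriori trajectory.

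Here the order is obtained by subtracting one column of the steady state
equation from Taylor's formula. The whole proof, including stability and
the global error bound, is in Sec.~\ref{sec:proof}. It does not solve the
steady state equation and uses no theorem on multistep methods. The device
of comparing a Nordsieck method with a slightly shifted exact solution is
classical \cite{skeel76,skeeljackson}, \cite[\S III.8]{hnw}. What we add
is that the filter has already computed the right shift: it is the last
column of the covariance.

The remaining sections are not needed for the theorem.
Sec.~\ref{sec:weights} recovers the by-products of the original proof,
namely convergence to the steady state and the values of the weights.
Sec.~\ref{sec:general} extends the result to all $q$.

\subsection{Problem description}

Let $y$ solve
\[
  y'(t)=f(t,y(t)),\qquad y(t_0)=y_0,\qquad t\in\mathbb{T}=[t_0,T],
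\]
where $|f(t,u)-f(t,v)|\le L|u-v|$ for all $t,u,v$. For the IWP($q$) we
assume that $y^{(q+1)}$ is Lipschitz continuous, which holds if
$f\in C^{q+1}$. The mesh is $t_n=t_0+nh$. Constants in $\Ord(\cdot)$ are
independent of $h$, $n$ and $t$, as long as all times involved lie in
$\mathbb{T}$. Indices start at zero, and $\e_0,\dots,\e_q$ are the unit
vectors. As in \cite{ssh}, we take $y$ to be scalar. The proofs also apply
to systems when each component is given the same prior.

\section{From the Kalman filter to a Nordsieck method}

This section recalls the algorithm, in the form derived in
\cite[Sec.~3.1]{ssh}, and fixes the meaning of the terms in the theorem.

\subsection{Filter equations}

The filter estimates the \emph{Nordsieck vector}
\[
  \x(t)=\bigl(y(t),\,hy'(t),\,\dots,\,h^qy^{(q)}(t)/q!\bigr)\Trans .
\]
We measure covariances in units of $\sigma^2h^{2q+1}$, where $\sigma^2$ is
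the intensity of the Wiener process. The transition and diffusion matrices
of the IWP($q$) are then
\begin{equation}\label{eq:PQ}
  P_{ij}=\binom{j}{i},\qquad
  Q_{ij}=\frac{1}{(2q+1-i-j)\,(q-i)!\,(q-j)!\,i!\,j!},
  \qquad 0\le i,j\le q.
\end{equation}
Each step evaluates $f$ at the predicted mean and treats the result as an
exact observation of the derivative. The covariance $C_n$, gain $\K_n$ and
mean $\m_n$ satisfy
\begin{align}
  C^-_{n+1}&=PC_nP\Trans+Q,\qquad
  \K_{n+1}=C^-_{n+1}\e_1/(C^-_{n+1})_{11},\label{eq:gain}\\
  C_{n+1}&=J_{n+1}\,(PC_nP\Trans+Q),\label{eq:cov}\\
  \m_{n+1}&=M_{n+1}\m_n+h\K_{n+1}f\bigl(t_{n+1},(P\m_n)_0\bigr),
  \label{eq:mean}
\end{align}
where $J_n=I-\K_n\e_1\Trans$ and $M_n=J_nP$.

Since $(\K_n)_1=1$, row and column $1$ of the covariance vanish after
every observation. We start counting after the first observation, so this
holds for $C_0$ as well. As in \cite{ssh}, $C_0$ is positive semidefinite
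and, in our units, independent of $h$. Thus no $C_n$ or $\K_n$ depends on
$h$ or $f$.

\subsection{Steady state and order}

Because $P\e_0=\e_0$, the variance $(C_n)_{00}$ affects neither the gain
nor any other entry of $C_{n+1}$. The steady state in \cite{ssh} concerns
the other entries.

\begin{definition}
The filter is in a \emph{steady state} if $C_{n+1}$ and $C_n$ agree,
except possibly in the entry $(0,0)$.
\end{definition}

A steady state persists, and its gain is a constant vector $\K$. With
$J=I-\K\e_1\Trans$ and $M=JP$, Equation~\eqref{eq:mean} becomes
$\m_{n+1}=\Psi(t_n,\m_n)$, where
\begin{equation}\label{eq:nordsieck}
  \Psi(t,\vec{v})=M\vec{v}+h\K f\bigl(t+h,(P\vec{v})_0\bigr).
\end{equation}
This is the \emph{Nordsieck method} with weight vector $\K$ and one
evaluation of $f$ per step.

\begin{definition}\label{def:order}
The method \eqref{eq:nordsieck} has \emph{order $p$} if there is a curve
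$\xh(t)=\x(t)+\Ord(h^p)$ with $\Psi(t,\xh(t))=\xh(t+h)+\Ord(h^{p+1})$. It
is \emph{strongly stable} if $1$ is a simple eigenvalue of $M$ and all
other eigenvalues have modulus less than one.
\end{definition}

Order is measured in this way for general linear methods
\cite[\S III.8]{hnw}. It can also be measured by the global error, or by
the equivalent linear multistep formula. We obtain order three in each of
these senses.

\section{Error analysis through the covariance}

\subsection{On the order of the steady state method}
\label{sec:proof}

Let $q=2$, so that
\[
  P=\begin{pmatrix}1&1&1\\0&1&2\\0&0&1\end{pmatrix},\qquad
  Q=\begin{pmatrix}1/20&1/8&1/12\\1/8&1/3&1/4\\1/12&1/4&1/4\end{pmatrix}.
\]
Suppose the filter is in a steady state, and count the steps from a time
at which this holds. Let $\vec{c}=C_n\e_2=(c_{02},0,c_{22})\Trans$ be the
last column of the covariance.

\paragraph{Order.}
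Since $P\Trans\e_2=\e_2$, the last column of \eqref{eq:cov} reads
\begin{equation}\label{eq:column}
  \vec{c}=M\vec{c}+JQ\e_2 .
\end{equation}
By Taylor's formula,
$\x(t+h)-P\x(t)=h^3y'''(t)\,(\frac16,\frac12,\frac12)\Trans+\Ord(h^4)$.
The vector on the right is twice the last column of $Q$. With
$\eta(t)=2h^3y'''(t)$, therefore,
\begin{equation}\label{eq:taylor}
  \x(t+h)=P\x(t)+\eta(t)\,Q\e_2+\Ord(h^4).
\end{equation}
Apply $J$ and use $J\x(t+h)=\x(t+h)-h\K y'(t+h)$ to get
\begin{equation}\label{eq:exact}
  \x(t+h)=M\x(t)+h\K y'(t+h)+\eta(t)\,JQ\e_2+\Ord(h^4).
\end{equation}
Now subtract $\eta(t)$ times \eqref{eq:column} from \eqref{eq:exact}. The
term $\eta(t)JQ\e_2$ cancels. Since $\eta(t+h)=\eta(t)+\Ord(h^4)$, the
curve $\xh(t)=\x(t)-\eta(t)\vec{c}$ satisfies
\begin{equation}\label{eq:key}
  \xh(t+h)=M\xh(t)+h\K y'(t+h)+\Ord(h^4).
\end{equation}
By \eqref{eq:taylor}, $(P\xh(t))_0=y(t+h)+\Ord(h^3)$, and hence
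$f(t+h,(P\xh(t))_0)=y'(t+h)+\Ord(h^3)$. So \eqref{eq:key} gives
\begin{equation}\label{eq:order}
  \Psi(t,\xh(t))=\xh(t+h)+\Ord(h^4),
\end{equation}
which is order three.

\paragraph{Stability.}
Write $\K=(k_0,1,k_2)\Trans$. The definition of $M$ and
Equation~\eqref{eq:gain} give
\[
  M=\begin{pmatrix}1&1-k_0&1-2k_0\\0&0&0\\0&-k_2&1-2k_2\end{pmatrix},
  \qquad k_2=\frac{2c_{22}+1/4}{4c_{22}+1/3}.
\]
The eigenvalues of $M$ are $1$, $0$ and $-\theta$, where
\begin{equation}\label{eq:theta}
  \theta=2k_2-1=\frac{1}{24c_{22}+2}\in\bigl(0,\tfrac12\bigr]
\end{equation}
because the variance $c_{22}$ is nonnegative.

\paragraph{Global error.}
These eigenvalues are distinct, so $M$ has a basis of eigenvectors. In the
maximum norm of that basis $\norm{M}=1$, and $\Psi(t,\cdot)$ has Lipschitz
constant at most $1+\Lambda h$, with $\Lambda$ independent of $h$ and $t$.
By \eqref{eq:order}, the differences $\eps_n=\m_n-\xh(t_n)$ satisfy
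\[
  \norm{\eps_{n+1}}\le(1+\Lambda h)\norm{\eps_n}+\Ord(h^4),
  \quad\text{so}\quad
  \norm{\eps_n}\le e^{\Lambda(T-t_0)}\bigl(\norm{\eps_0}+\Ord(h^3)\bigr).
\]
As $\xh=\x+\Ord(h^3)$, we have proved the theorem of Schober, S\"arkk\"a
and Hennig.

\begin{theorem}\label{thm:main}
In a steady state, the posterior mean of the IWP(2) filter with fixed step
size $h$ follows a strongly stable Nordsieck method of order three.
Moreover,
\[
  \max_{t_n\in\mathbb{T}}\norm{\m_n-\x(t_n)}
  =\Ord\bigl(\norm{\m_0-\x(t_0)}+h^3\bigr).
\]
\end{theorem}

Equation~\eqref{eq:key} also gives the order of the equivalent multistep
formula. This formula is the linear relation between the values
$(\vec{v}_n)_0$ and the slopes $z_n$ that remains when the other
components are eliminated from $\vec{v}_{n+1}=M\vec{v}_n+h\K z_{n+1}$. If
$y$ is a polynomial of degree at most three, then $\eta$ is constant and
\eqref{eq:key} has no remainder. Hence the formula is exact for
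$y-\eta c_{02}$. Every polynomial of degree at most three has this form,
so the formula has order three.

\subsection{Approach to the steady state}
\label{sec:weights}

Theorem~\ref{thm:main} assumes a steady state. That the filter tends to
one was also shown in \cite{ssh}. We follow the contraction argument given
there, in two variables that shorten it.

\begin{proposition}\label{prop:steady}
Apart from the entry $(0,0)$, the IWP(2) filter has exactly one steady
state, and it tends to this state from every $C_0$. The limiting gain is
$\bigl(\frac{3+\sqrt3}{12},\,1,\,\frac{3-\sqrt3}{2}\bigr)\Trans$.
\end{proposition}

\begin{proof}
Let $c_{02},c_{22}$ be entries of an arbitrary $C_n$, let
$(k_0,1,k_2)\Trans=\K_{n+1}$, and mark entries of $C_{n+1}$ by ${}^+$.
Equation~\eqref{eq:theta} did not use the steady state, so
$k_2=(1+\theta)/2$ and $\theta c_{22}=(1-2\theta)/24$. The entries $(2,2)$
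and $(2,0)$ of \eqref{eq:cov} are
\begin{align*}
  c_{22}^+&=c_{22}+\tfrac14-k_2\bigl(2c_{22}+\tfrac14\bigr)
           =\tfrac{2-\theta}{24},\\
  c_{02}^+&=c_{02}+c_{22}+\tfrac1{12}
            -k_2\bigl(2c_{02}+2c_{22}+\tfrac18\bigr)
           =-\theta c_{02}-\tfrac{1-\theta}{48}.
\end{align*}
In terms of $\theta$ and $\gamma=c_{02}+c_{22}/6$, they say
\[
  \theta^+=\frac1{4-\theta},\qquad \gamma^+=-\theta\gamma .
\]
The first map is a contraction of $[0,\frac12]$ with fixed point
$2-\sqrt3$, and the second at least halves $|\gamma|$. So
$(\theta,\gamma)$ tends to the unique fixed point $(2-\sqrt3,0)$. The gain
follows from $k_2=(1+\theta)/2$ and
$k_0=6\theta\,(2c_{02}+2c_{22}+\frac18)=\frac{5-\theta}{12}+12\theta\gamma$.
\end{proof}

These values show that the order is exactly three. In the steady state,
write $\m_n=(u_n,hz_n,a_n)\Trans$. The first and last rows of
\eqref{eq:nordsieck} are
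\begin{align*}
  u_{n+1}-u_n&=\tfrac{h}{12}\bigl[(5-\theta)z_{n+1}+(7+\theta)z_n\bigr]
               +\tfrac{1+\theta}{6}\,a_n,\\
  a_{n+1}+\theta a_n&=\tfrac{1+\theta}{2}\,h\,(z_{n+1}-z_n).
\end{align*}
Eliminating $a_n$ leaves
\[
  u_{n+2}-(1-\theta)u_{n+1}-\theta u_n
  =\tfrac{h}{12}\bigl[(5-\theta)z_{n+2}+8(1+\theta)z_{n+1}
   +(5\theta-1)z_n\bigr].
\]
This is $1-\theta$ times the two-step Adams--Moulton formula plus $\theta$
times the Milne--Simpson formula, with $\theta=2-\sqrt3$. The latter is
exact for quartics and the former is not, so their combination is not.

\subsection{Priors of arbitrary order}
\label{sec:general}

The cancellation in Sec.~\ref{sec:proof} needs neither $q=2$ nor a
constant covariance. Only the stability argument has to be replaced. The
following lemma, proved in Appendix~\ref{sec:appendix}, does this.

\begin{lemma}\label{lem:bounds}
For every $q\ge1$ and every $C_0$, the vectors $C_n\e_q$ and $\K_n$ and
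the products $M_nM_{n-1}\cdots M_j$ are bounded uniformly in
$1\le j\le n$.
\end{lemma}

\begin{theorem}\label{thm:general}
For every $q\ge1$ and every $C_0$, the posterior mean of the IWP($q$)
filter \eqref{eq:gain}--\eqref{eq:mean} satisfies
\[
  \max_{t_n\in\mathbb{T}}\norm{\m_n-\x(t_n)}
  =\Ord\bigl(\norm{\m_0-\x(t_0)}+h^{q+1}\bigr).
\]
\end{theorem}

\begin{proof}
Put $\vec{c}_n=C_n\e_q$ and $\eta(t)=q!\,h^{q+1}y^{(q+1)}(t)$. By
\eqref{eq:PQ}, $P\Trans\e_q=\e_q$ and $q!\,Q_{iq}=1/(i!\,(q+1-i)!)$. So
the last column of \eqref{eq:cov} and Taylor's formula read
\begin{align*}
  \vec{c}_{n+1}&=M_{n+1}\vec{c}_n+J_{n+1}Q\e_q,\\
  \x(t_{n+1})&=P\x(t_n)+\eta(t_n)\,Q\e_q+\Ord(h^{q+2}).
\end{align*}
Apply $J_{n+1}$ to the second equation and subtract $\eta(t_n)$ times the
first. Since $\vec{c}_n$ and $\K_n$ are bounded, the vectors
$\xh_n=\x(t_n)-\eta(t_n)\vec{c}_n$ satisfy
\[
  \xh_{n+1}=M_{n+1}\xh_n+h\K_{n+1}y'(t_{n+1})+\Ord(h^{q+2}),\qquad
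  (P\xh_n)_0=y(t_{n+1})+\Ord(h^{q+1}).
\]
For $\eps_n=\m_n-\xh_n$, Equation~\eqref{eq:mean} and the Lipschitz bound
on $f$ now give
$\eps_{n+1}=M_{n+1}\eps_n+\Ord(h\norm{\eps_n}+h^{q+2})$. Unrolling this
recursion and using the bound on the products, we find a constant $B$ with
\[
  \norm{\eps_n}\le
  B\Bigl(\norm{\eps_0}+h^{q+1}+h\sum_{j<n}\norm{\eps_j}\Bigr).
\]
By induction, $\norm{\eps_n}\le B(1+Bh)^n(\norm{\eps_0}+h^{q+1})$. Finally,
$(1+Bh)^n\le e^{B(T-t_0)}$ and $\xh_n=\x(t_n)+\Ord(h^{q+1})$.
\end{proof}

In particular, the exact initialization $\m_0=\x(t_0)$, $C_0=0$ used by
Kr\"amer and Hennig \cite{kh} gives global order $q+1$ at fixed step size.
We are not aware of an earlier proof of this for general $q$.

\section{Conclusions}

For an integrated Wiener process, the leading Taylor remainder is a
multiple of the last column of the diffusion matrix. The filter propagates
that column and the remainder by the same linear maps. The remainders
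therefore add up to a multiple of the last column of the covariance, which
stays bounded, and no order is lost over the $\Ord(1/h)$ steps. This
accounts for the third order found in \cite{ssh} and for order $q+1$ in
general. The results concern fixed $h$ and $\sigma^2$ and exact
observations. They make no claim about adaptive steps or stiff problems.

\appendix

\section{Uniform bounds for the filter}
\label{sec:appendix}

We prove Lemma~\ref{lem:bounds}, which is used only for
Theorem~\ref{thm:general}. The first two steps are the classical
observability and Lyapunov arguments for Kalman filters
\cite[Ch.~7]{jazwinski}, written out for exact observations.

A bar denotes deletion of the index $0$ from a vector or matrix. The
matrices $P$, $J_n$ and $M_n$ all fix $\e_0$, so they are block upper
triangular, and \eqref{eq:gain} and \eqref{eq:cov} also hold with bars.
The matrix $Q$ is positive definite, being the Gram matrix of the
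functions $s^{q-i}/(i!\,(q-i)!)$ in $L^2(0,1)$.

\paragraph{The matrices $\bar C_n$ are bounded.}
Let $\vec{X}_{j+1}=P\vec{X}_j+\vec{\xi}_j$, with independent
$\vec{X}_0\sim\mathcal{N}(0,C_0)$ and $\vec{\xi}_j\sim\mathcal{N}(0,Q)$.
Then $C_n$ is the error covariance of the best mean square estimate of
$\vec{X}_n$ from $(\vec{X}_1)_1,\dots,(\vec{X}_n)_1$. For a vector
$\vec{v}$, put $p(s)=\sum_iv_is^i$. Then $(P^{-j}\vec{v})_1=p'(-j)$, and
these values for $j=0,\dots,q-1$ determine $p'$, hence $\bar{\vec{v}}$, by
a fixed linear map. For $n\ge q$, apply this map to the observations
$(\vec{X}_{n-j})_1$. The result estimates $\bar{\vec{X}}_n$ with an error
that is a fixed linear function of the last $q-1$ noise vectors. Its mean
square error does not depend on $n$ and bounds the trace of $\bar C_n$.
It follows that $\bar C_n^-$ is bounded too. So are $\bar{\K}_n$,
$\bar J_n$ and $\bar M_n$, because $(C_n^-)_{11}\ge Q_{11}>0$.

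\paragraph{Products of the $\bar M_n$ decay geometrically.}
By \eqref{eq:gain}, $J_nC_n^-\e_1=0$, and hence $C_n=J_nC_n^-J_n\Trans$.
With $N_n=\bar P\bar J_n$, this gives
\[
  \bar C^-_{n+1}=N_n\bar C^-_nN_n\Trans+\bar Q\qquad(n\ge1).
\]
By the first step, there is $\delta\in(0,1)$ with
$\bar Q\succeq\delta\bar C_n^-$ for all $n$, in the positive semidefinite
order. Thus $N_n\bar C^-_nN_n\Trans\preceq(1-\delta)\bar C^-_{n+1}$. For
$\Pi=N_{n-1}\cdots N_j$, iteration yields
\[
  \Pi\bar Q\Pi\Trans\preceq\Pi\bar C_j^-\Pi\Trans
  \preceq(1-\delta)^{n-j}\bar C_n^- .
\]
Since $\bar Q$ is positive definite, we conclude that
\begin{equation}\label{eq:decay}
  \bar M_n\cdots\bar M_j=\bar J_n\Pi\bar P
  =\Ord\bigl((1-\delta)^{(n-j)/2}\bigr).
\end{equation}

\paragraph{Restoring the index $0$.}
Let $\vec{w}_n=\overline{C_n\e_0}$. Since $P\Trans\e_0$ is the vector
$\vec{1}$ of ones, column $0$ of \eqref{eq:cov} gives
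\[
  \vec{w}_{n+1}=\bar M_{n+1}\vec{w}_n
  +\bar M_{n+1}\bar C_n\bar{\vec{1}}+\bar J_{n+1}\overline{Q\e_0}.
\]
The last two terms are bounded, so $\vec{w}_n$ is bounded by
\eqref{eq:decay}. Hence all entries of $C_n$ other than $(0,0)$ are
bounded, and so are $C_n\e_q$, $\K_n$ and $M_n$. Finally, write the top
row of $M_n$ as $(1,\vec{r}_n\Trans)$. Then
\[
  M_n\cdots M_j=
  \begin{pmatrix}
    1&\sum_{k=j}^n\vec{r}_k\Trans\bar M_{k-1}\cdots\bar M_j\\[2pt]
    \vec{0}&\bar M_n\cdots\bar M_j
  \end{pmatrix},
\]
where an empty product is the identity. This matrix is bounded by
\eqref{eq:decay}.\qed

\end{document}
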